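\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ud}{\underline{d}}
\newcommand{\Pbar}{\bar{\mathcal{P}}}

\title{Optimal Rates for Online Regenerative Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider Online Linear Programming (OLP) when the $n$ orders form a regenerative process. For cycles of bounded length, Shen obtained regret $O(\sqrt n\log n)$ and mean squared dual error $O(m\log m\log\log n/n)$ with $m$ resources. Two questions remain: (i) what are the true rates, and (ii) how do they change when the cycle length $\tau$ is unbounded? We answer both for every law of $\tau$ with finite mean, assuming bounded data and quadratic growth of the long-run dual objective. Let $\rho_t=\E[\tau\min(1,\tau/t)]/\E\tau$. The worst-case dual error has exact order $\rho_n$, with no dependence on $m$, and the minimax regret has exact order $\rho_1+\dots+\rho_n$. A single first-order policy attains this regret without knowing the distribution or seeing the regeneration times. In particular, the minimax regret is logarithmic if and only if $\tau$ has finite variance, and it has order $n^{2-\alpha}$ when $\tau$ has tail index $\alpha\in(1,2)$.
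\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In Online Linear Programming a seller holds a stock $b=nd\in\R^m$ of $m$ resources and meets $n$ customers one after another. Customer $t$ offers a price $r_t$ for a bundle $a_t\in\R^m$, and the decision $x_t$ on this order is due before the next one is seen. A seller who could see all the orders at once would solve
\begin{equation}\label{eq:LP}
\max\ \sum_{t=1}^n r_tx_t\qquad\text{subject to}\quad \sum_{t=1}^n a_tx_t\le nd,\quad 0\le x_t\le 1 .
\end{equation}
The regret of an online policy is its expected shortfall from this value.

For i.i.d.\ orders with continuous prices and a non-degenerate dual, the rates are known. Li and Ye \cite{LY} proved a dual convergence theorem and regret $O(\log n\log\log n)$. Bray \cite{Bray} improved these to $O(1/n)$ and $O(\log n)$, and extended the $\Omega(\log n)$ lower bound of Lueker \cite{Lueker}. Recently Lyu \cite{Lyu} reached $O(\log n)$ with a first-order method. Degenerate instances are treated in \cite{JMZ,CW}, and independent nonstationary orders in \cite{Xu}.

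Less is known for dependent orders. With finitely many order types driven by a finite Markov chain, the regret is constant, whether the chain is known \cite{VB} or not \cite{LZ}. For general prices, dual mirror descent has regret of order $\sqrt n$, up to logarithms, on rapidly mixing inputs, without any curvature assumption \cite{BLM}. The work closest to ours is that of Shen \cite{Shen}, who takes regenerative prices with cycles no longer than a constant $T$ and imposes the non-degeneracy conditions of \cite{LY} in every period. The main theorems there give
\[
\E\|p_n^*-p^*\|^2\le \frac{Cm\log m\log\log n}{n}
\]
for the sample and long-run dual prices, regret $O(\sqrt n)$ for a known distribution, and regret $O(\sqrt n\log n)$ for an unknown one. We are not aware of any regret bound below $\sqrt n$ for this model, or of any lower bound that reflects the length of the cycles.

The goal of this paper is to find the exact rates. For a cycle length $\tau$ with $\E\tau<\infty$, put
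\begin{equation}\label{eq:rho}
\rho_t=\frac{\E[\tau\min(1,\tau/t)]}{\E\tau},\qquad \Psi_n=\sum_{t=1}^n\rho_t .
\end{equation}

In Section Two we prove a renewal estimate which takes over the role that a Hoeffding-type inequality has in \cite{Shen}. In Section Three we state our assumptions, show that they are weaker than those of \cite{Shen}, and obtain the first main result.

\begin{theorem}[Sharp Regenerative Dual Convergence]\label{thm:introdual}
Under Assumptions \ref{a:bound}, \ref{a:growth} and \ref{a:regen}, for all $n$ and $m$,
\[
\E\|p_n^*-p^*\|^2\le C\rho_n ,
\]
where $C$ depends neither on $m$ nor on the law of $\tau$. For every law of $\tau$ with finite mean and every $n\ge2$, some stationary input satisfying the assumptions, with absolute constants, has $\E\|p_n^*-p^*\|^2\ge \rho_n/20480$.
\end{theorem}

In Section Four we turn to the regret and obtain the second main result.

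\begin{theorem}[Minimax Regenerative Regret]\label{thm:introregret}
Under the same assumptions, Algorithm \ref{alg} has regret at most $C\Psi_n$, where $C$ depends neither on $n$ nor on the law of $\tau$. For every law of $\tau$ with finite mean and every $n\geq 2$, there is a stationary input satisfying the assumptions, with absolute constants, on which every policy has regret at least $\Psi_n/4096-1$, even if it knows the distribution.
\end{theorem}

The table lists the orders of magnitude in the principal cases.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Cycle length & Dual error $\rho_n$ & Regret $\Psi_n$\\ \hline
worst law with $\tau\le T$, where $n\ge 4T$ & $T/n$ & $T\log(n/T)$\\ \hline
fixed law with $\E\tau^2<\infty$ & $1/n$ & $\log n$\\ \hline
$\PP(\tau>j)\asymp j^{-2}$ & $(\log n)/n$ & $\log^2 n$\\ \hline
$\PP(\tau>j)\asymp j^{-\alpha}$, $1<\alpha<2$ & $n^{1-\alpha}$ & $n^{2-\alpha}$\\ \hline
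\end{tabular}
\end{center}

The first row is the setting of \cite{Shen}, where the regret falls from $O(\sqrt n\log n)$ to $O(\log n)$. The second row shows that the optimal i.i.d.\ rate of \cite{Bray,Lyu} survives arbitrary dependence inside cycles of finite variance. The last row shows that even $O(\sqrt n)$ is impossible when $\alpha<3/2$. Our policy is different from those analyzed in \cite{Shen}. Like the policy of \cite{Lyu}, it takes a bound on the prices and a lower bound on the curvature as inputs. Both can be dropped at the cost of an arbitrarily slowly growing factor.

In Section Five we show that the same policy has logarithmic regret on stationary inputs with summable $\beta$-mixing coefficients. Section Six lists open problems, and the proofs are in the appendix.

\section{Regenerative Processes and the Current Cycle}

Write $u_t=(r_t,a_t)$. We call $(u_t)_{t\ge1}$ \emph{regenerative} if there are random integers $0\le T_0<T_1<\cdots$ with the following property. Put $C_0=\{1,\dots,T_0\}$, and for $k\ge1$ put $C_k=\{T_{k-1}+1,\dots,T_k\}$ and $\tau_k=T_k-T_{k-1}$. Then the finite sequences $(u_t)_{t\in C_k}$, $k\ge0$, are independent, and those with $k\ge 1$ are identically distributed. We call $C_0$ the delay, the other $C_k$ cycles, and all of them blocks. Nothing is assumed about the dependence inside a block.

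Let $\tau$ have the law of $\tau_1$, and let $\mu=\E\tau<\infty$. By the renewal-reward theorem \cite[Chapter VI]{Asm}, time averages of a bounded function of $u_t$ converge almost surely to its mean under the long-run law
\[
\Pbar(\cdot)=\frac1\mu\,\E\sum_{t\in C_1}I(u_t\in\cdot).
\]
A fixed time is more likely to fall in a long cycle than in a short one. The relevant variable is therefore the size-biased length $\hat\tau$, with $\PP(\hat\tau=l)=l\,\PP(\tau=l)/\mu$. In terms of it,
\[
\rho_t=\E\min(1,\hat\tau/t)=\frac1t\sum_{j=1}^t\PP(\hat\tau\ge j).
\]
Hence $\rho_t$ is nonincreasing, and
\begin{equation}\label{eq:basic}
\PP(\hat\tau>n)\le\rho_n,\qquad n\rho_n\le\Psi_n,\qquad H_n:=\sum_{t=1}^n\frac1t\le\Psi_n .
\end{equation}

There are two standard ways to start the process. The \emph{non-delayed} start has $T_0=0$. In the \emph{stationary} start, time $1$ is placed uniformly in a size-biased cycle, and $C_0$ is the part of that cycle from time $1$ on. Every time $t$ is then uniformly placed in a size-biased cycle \cite[Chapter VI]{Asm}. Both starts satisfy
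\begin{equation}\label{eq:delay}
\PP(T_0\ge j)\le\PP(\hat\tau\ge j)\qquad\text{for all }j\ge1 .
\end{equation}

Let $L_t$ be the length of the block that contains $t$. The next estimate is in the spirit of Lorden's overshoot inequality \cite{Lorden}. It holds at every time, and its constants do not depend on the law of $\tau$.

\begin{proposition}[Length of the Current Cycle]\label{p:renewal}
\leavevmode
\begin{enumerate}
\item[(a)] The expected number of $k\ge0$ such that $T_k$ lies in a given set of $l$ consecutive integers is at most $2l/\E(\tau\wedge l)$.
\item[(b)] If \eqref{eq:delay} holds, then for all integers $t,w\ge1$,
\[
\E\min(1,T_0/w)\le\rho_w,\qquad \E\min(1,L_t/w)\le4\rho_w .
\]
\end{enumerate}
\end{proposition}

\section{Online Linear Programming}

\subsection{Backgrounds}

Norms of vectors are Euclidean, and $e$ is the all-ones vector. For $u=(r,a)$ let $h(p,u)=d^\top p+(r-a^\top p)^+$. Following \cite{LY,Shen}, define the sample and long-run dual objectives
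\[
f_n(p)=\frac1n\sum_{t=1}^n h(p,u_t),\qquad f(p)=\int h(p,u)\,\Pbar(du).
\]
By linear programming duality, the value of \eqref{eq:LP} is $R_n^*=n\min_{p\ge0}f_n(p)$. Let $p_n^*$ be any measurable minimizer of $f_n$ over $p\ge0$, and let $p^*$ minimize $f$ over $p\ge0$.

\begin{assumption}[Boundedness]\label{a:bound}
There are constants $\bar r,\bar a,\ud>0$ such that $|r_t|\le\bar r$ and $\|a_t\|\le\bar a$ almost surely, and $d_i\ge\ud$ for all $i$.
\end{assumption}

The entries of $a_t$ may have either sign. Put
\[
B=2\bar r/\ud,\qquad \Omega=\{p\ge0:\|p\|\le B\},\qquad G=\|d\|+\bar a .
\]
We have $\ud\,e^\top p_n^*\le f_n(p_n^*)\le f_n(0)\le\bar r$, and likewise for $p^*$. So both $p_n^*$ and $p^*$ have norm at most $B/2$.

\begin{assumption}[Quadratic Growth]\label{a:growth}
There is $\kappa>0$ such that
\[
F(p):=f(p)-f(p^*)\ge\frac\kappa2\|p-p^*\|^2\qquad\text{for all }p\in\Omega .
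\]
\end{assumption}

\begin{assumption}[Regeneration]\label{a:regen}
The sequence $(u_t)$ is regenerative, $\E\tau<\infty$, and \eqref{eq:delay} holds.
\end{assumption}

In \cite{Shen} the bundles are i.i.d., the pairs $(r_t,a_t)$ regenerate along with the prices, $T_0=0$ and $\tau\le T$. This is a special case of Assumption \ref{a:regen}. The hypotheses of the next proposition are the first two non-degeneracy conditions of \cite{Shen}. The third condition there, strict complementarity, is not needed.

\begin{proposition}[Non-degeneracy Implies Growth]\label{p:growth}
Let Assumptions \ref{a:bound} and \ref{a:regen} hold, and let $\Omega_p=\{p\ge0:e^\top p\le\bar r/\ud\}$. Suppose there are $\lambda_{\min},\lambda_1,\lambda_2>0$ such that, for all $t$ and all $p\in\Omega_p$, we have $\E[a_ta_t^\top]\succeq\lambda_{\min}I$ and
\[
\lambda_1|a_t^\top(p-p^*)|\le\big|\PP(r_t>a_t^\top p\mid a_t)-\PP(r_t>a_t^\top p^*\mid a_t)\big|\le\lambda_2|a_t^\top(p-p^*)| .
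\]
Then Assumption \ref{a:growth} holds with $\kappa^{-1}=2(1+\bar a/\ud)/(\lambda_1\lambda_{\min})+B/\ud$.
\end{proposition}

Assumption \ref{a:growth} concerns only the long-run law. Given the past, the next order may be deterministic, and $f$ need not be differentiable.

\subsection{Regenerative Dual Convergence}

The upper bound in Theorem \ref{thm:introdual} has the following explicit form. The lower bound is part of Theorem \ref{thm:lower}.

\begin{theorem}\label{thm:dual}
Under Assumptions \ref{a:bound}, \ref{a:growth} and \ref{a:regen}, for all $n,m\ge1$,
\[
\E\|p_n^*-p^*\|^2\le\Big(3\cdot10^4\,\frac{\bar a^2}{\kappa^2}+6B^2\Big)\rho_n .
\]
\end{theorem}

The factor $m\log m\log\log n$ in \cite{LY,Shen} comes from a union bound over a partition of the price space. We avoid it in three steps. First we symmetrize whole cycles, as Bertail and Portier \cite{BP} do for Markov chains. Second, we replace each cycle by one order drawn at random from it, weighted by the length of the cycle. The contraction principle \cite{LT} then removes the dimension, as it does for linear prediction with independent data \cite{SSS}. Third, we compare the fluctuations at all distances from $p^*$ with a single random variable through hinge functions, a device used by Panchenko \cite{Pan}. This lets us integrate over the distance without losing a logarithm.

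\section{Regret Analysis for Algorithms}

\subsection{Regret Analysis}

\begin{definition}
A policy $\pi$ chooses $x_t\in[0,1]$ as a function of $u_1,\dots,u_t$ and an independent random seed, subject to $\sum_{s\le t}a_sx_s\le nd$ for every $t\le n$. Its revenue is $R_n(\pi)=\sum_t r_tx_t$. Its regret under the input law $\mathcal P$ is $\Delta_n^{\mathcal P}(\pi)=\E[R_n^*-R_n(\pi)]$.
\end{definition}

Define
\[
\psi(p,u)=h(p,u)-h(p^*,u)-F(p),\qquad w_t=\min(t,\,n+1-t).
\]
If the orders were i.i.d.\ and the price $p_t$ depended only on the past, $\psi(p_t,u_t)$ would have mean zero. Dependence enters our upper bound only through the failure of this identity, which the next proposition measures.

\begin{proposition}[Cost of Dependence]\label{p:decouple}
Let Assumptions \ref{a:bound} and \ref{a:regen} hold, and let $\Lambda\ge2B$. Suppose that each $p_t\in\Omega$ is a function of $u_1,\dots,u_{t-1}$, and that $\|p_{t+1}-p_t\|\le\Lambda/w_t$ for $t<n$. Then
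\[
\Big|\E\sum_{t=1}^n\psi(p_t,u_t)\Big|\le50\,\bar a\Lambda\Psi_n .
\]
\end{proposition}

The idea of comparing a slowly moving iterate with an older one comes from \cite{DAJJ,AD}, and it is applied to allocation in \cite{BLM}. Here the older iterate is the price at the start of the current cycle. The lag is thus random, and Proposition \ref{p:renewal} controls it.

\subsection{When the Distribution is Known}

We first show what no policy can avoid. Fix $n\ge2$ and a law of $\tau$, and take $m=1$, $a_t=1$ and $d=1/2$. Cut every cycle, from left to right, into \emph{segments} of length $\nu=\lceil n/4\rceil$, the last of which may be shorter. Give each segment an independent uniform sign, and set
\begin{equation}\label{eq:hard}
r_t=1+\tfrac14\epsilon_{(t)}+U_t .
\end{equation}
Here $\epsilon_{(t)}$ is the sign of the segment containing $t$, and the $U_t$ are uniform on $[-\frac12,\frac12]$, independent of each other and of everything else. Under the stationary start, the whole cycle that covers time $1$ is cut in this way.

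Each $r_t$ has the same density, which is symmetric about $1$ and lies between $\frac12$ and $1$ on its support $[\frac14,\frac74]$. Thus $p^*=1$, and $|f'(p)|\ge\frac12\min(1,|p-1|)\ge|p-1|/14$ on $[0,8]$. So our three assumptions hold with
\begin{equation}\label{eq:constants}
\bar r=2,\qquad\bar a=1,\qquad\ud=\tfrac12,\qquad\kappa=\tfrac1{14}.
\end{equation}
If $\tau$ is bounded and $T_0=0$, the assumptions of \cite{Shen} hold as well. For $m>1$ we may add resources with $d_i=\frac12$ that no order uses. This preserves our assumptions with the constants \eqref{eq:constants}, and changes none of the quantities below.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $\mathcal P$ be the law of the input \eqref{eq:hard}, and let $\pi$ be any policy. The policy may know $\mathcal P$ and may be told all the regeneration times in advance.
\begin{enumerate}
\item[(a)] Under the stationary start, for every law of $\tau$ with finite mean and every $n\ge2$,
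\[
\Delta_n^{\mathcal P}(\pi)\ge\frac{\Psi_n}{4096}-1,\qquad \E|p_n^*-p^*|^2\ge\frac{\rho_n}{20480}.
\]
\item[(b)] Under the non-delayed start with $\tau\equiv T$ and $n\ge4T$,
\[
\Delta_n^{\mathcal P}(\pi)\ge\frac{T}{128}\log\frac nT-1 .
\]
\item[(c)] Under the non-delayed start, for every law of $\tau$ with finite mean there are $c_\tau>0$ and $n_\tau$ such that, for $n\ge n_\tau$,
\[
\Delta_n^{\mathcal P}(\pi)\ge c_\tau\sum_{1\le i\le n/5}\frac{\E[(\tau\wedge i)^2]}{i}-1 .
\]
\end{enumerate}
\end{theorem}

The mechanism is as follows. A segment of length $l$ that begins with $j$ periods left shifts demand by an unforeseeable amount of order $l$. The offline solution spreads this shock over $n$ periods, while an online policy has only $j$. Since the loss is quadratic, the difference costs about $l^2(1/j-1/n)$, and the costs of different segments add up by orthogonality.

\subsection{Anchored Learning Algorithm}

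Our policy sets the price to an anchor $z_t$, corrected in proportion to the surplus $S_{t-1}$ of resources accumulated so far. During the first half of the horizon the anchor is the running average of past prices, and afterwards it stays fixed. Let $\Pi$ be the Euclidean projection onto $\Omega$. It takes the positive part of a vector and rescales it to norm $B$ if it is longer than that.

\begin{algorithm}[ht]
\caption{Anchored Learning Algorithm}\label{alg}
\begin{algorithmic}[1]
\State Input: $n$, $d$, $B$, and a number $c$ with $0<c\le\min\{\kappa/4,\ \ud/(2B)\}$.
\State Set $S_0=0$ and $z_1=0$.
\For{$t=1,\dots,n$}
\State Set $p_t=\Pi\big(z_t-S_{t-1}/(cw_t)\big)$.
\State Observe $(r_t,a_t)$ and set $\tilde x_t=I(r_t>a_t^\top p_t)$.
\State Set $x_t=\tilde x_t$ if $\sum_{s<t}a_sx_s+a_t\tilde x_t\le nd$, and $x_t=0$ otherwise.
\State Set $g_t=d-a_t\tilde x_t$ and $S_t=S_{t-1}+g_t$.
\State Set $z_{t+1}=(tz_t+p_t)/(t+1)$ if $t<\lceil n/2\rceil$, and $z_{t+1}=z_t$ otherwise.
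\EndFor
\end{algorithmic}
\end{algorithm}

The decisions are binary and always feasible, and each takes $O(m)$ operations. The first half of the algorithm is proximal follow-the-regularized-leader \cite{McM}. A gain proportional to $1/\min(t,n-t)$, with projection onto a ball, was used for i.i.d.\ orders by Lyu \cite{Lyu}, and \cite{LZ} has a related two-sided schedule. We chose the present form because its analysis is deterministic, and so is unaffected by dependence.

Let $V=\sum_{t=1}^n\|p_t-p^*\|^2$. Let $\sigma$ be the first $t\le n$ at which $\sum_{s\le t}a_s\tilde x_s\le nd$ fails, with $\sigma=n$ if there is none.

\begin{proposition}[Pathwise Bounds]\label{p:path}
For every sequence of orders satisfying Assumption \ref{a:bound}, Algorithm \ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] $\|p_{t+1}-p_t\|\le4G/(cw_t)$ for all $t<n$.
\item[(b)] $\sum_{t=1}^ng_t^\top(p_t-q)\le cV+17G^2H_n/c$ for all $q\in\Omega$.
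\item[(c)] $n-\sigma\le 8(1+\bar a/\ud)V/B^2$.
\end{enumerate}
\end{proposition}

The decomposition in \cite{LY,Shen} has three sources of regret: price error, leftover resources and early exit. Part (b) with $q=0$ bounds the value of the leftover resources in terms of the price error $V$, and part (c) does the same for the early exit. Part (b) with $q=p^*$, combined with quadratic growth, bounds $\E V$ itself.

\begin{theorem}[Regret of Algorithm \ref{alg}]\label{thm:upper}
Let $\pi_A$ be the policy of Algorithm \ref{alg}. Under Assumptions \ref{a:bound}, \ref{a:growth} and \ref{a:regen}, for all $n\ge1$,
\[
\Delta_n^{\mathcal P}(\pi_A)\le218\Big(1+\frac{8\ud(\ud+\bar a)}{\kappa\bar r}\Big)\frac{G^2}{c}\,\Psi_n .
\]
\end{theorem}

The number of resources enters only through $\|d\|$. Theorems \ref{thm:upper} and \ref{thm:lower}(a) together give Theorem \ref{thm:introregret}.

\begin{corollary}\label{c:rates}
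Fix $m$, take $d=e/2$, and fix a law of $\tau$ with finite mean. Let $\Xi$ be the class of inputs with this cycle-length law that satisfy Assumptions \ref{a:bound}, \ref{a:growth} and \ref{a:regen} with the constants \eqref{eq:constants}. Then, as $n\to\infty$,
\[
\inf_\pi\sup_{\mathcal P\in\Xi}\Delta_n^{\mathcal P}(\pi)\asymp\Psi_n .
\]
This minimax regret is $O(\log n)$ if and only if $\E\tau^2<\infty$. If $\PP(\tau>j)\asymp j^{-\alpha}$, it has order $\log^2n$ for $\alpha=2$ and $n^{2-\alpha}$ for $1<\alpha<2$. The last two sentences remain true if $\Xi$ is restricted to non-delayed inputs.
\end{corollary}

Suppose now that $\bar r$ and $\kappa$ are unknown. Pick any sequence $\omega_n\to\infty$, and run the algorithm with $c=1/\omega_n$ and with $\bar r'=\sqrt{\omega_n}$ in place of $\bar r$. Let $n$ be so large that $\bar r'\ge\bar r$, and put $s=\bar r/(2\bar r')$. For $p$ in the enlarged price set, the point $p^*+s(p-p^*)$ lies in $\Omega$. By convexity, Assumption \ref{a:growth} then holds on the enlarged set with $\kappa'=s\kappa$. Thus $c$ is admissible for large $n$, and $\kappa'\bar r'=\kappa\bar r/2$. Theorem \ref{thm:upper} gives regret $O(\omega_n\Psi_n)$.

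\section{Other Stationary Inputs}

The first question in \cite{Shen} is whether the i.i.d.\ efficiency can be kept for stationary inputs. Since Proposition \ref{p:path} is deterministic, our method also applies to inputs that never regenerate. Let $(u_t)$ be stationary with marginal law $\Pbar$. Put $\beta(0)=1$, and for $j,t\ge1$ let
\[
\beta(j)=\sup_{s\ge0}\E\,d_{\mathrm{TV}}\big(\PP(u_{s+j}\in\cdot\mid u_1,\dots,u_s),\,\Pbar\big),\qquad
\bar\beta_t=\frac1t\sum_{j=0}^{t-1}\beta(j).
\]
The number $\beta(j)$ is at most the usual $\beta$-mixing coefficient, and it is nonincreasing in $j$ by Jensen's inequality.

\begin{theorem}\label{thm:mixing}
For a stationary input satisfying Assumptions \ref{a:bound} and \ref{a:growth}, the bound of Theorem \ref{thm:upper} holds with $\Psi_n$ replaced by $\sum_{t\le n}\bar\beta_t$. In particular, Algorithm \ref{alg} has regret $O(\log n)$ whenever $\sum_j\beta(j)<\infty$.
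\end{theorem}

\section{Open Problems}

Three questions remain. The first is whether regret $O(\Psi_n)$, with no extra factor, is possible when $\kappa$ is unknown. The action-history-dependent algorithm of \cite{LY}, which performs well in the simulations of \cite{Shen}, is a natural candidate.

The second concerns the non-delayed start alone. Theorem \ref{thm:lower}(b) and (c) match our regret bound in every row of the table in the introduction. For irregular tails with infinite variance they may leave a gap, which we have closed only by allowing the stationary start.

The third is how heavy-tailed cycles interact with a dual objective that grows more slowly than a quadratic.

\appendix
\section{Appendices}

We begin with some facts used more than once. Let
\[
\phi(p,u)=(r-a^\top p)^+-(r-a^\top p^*)^+ .
\]
Then $\psi(p,u)=\phi(p,u)-\int\phi(p,\cdot)\,d\Pbar$. So $\psi$ is $2\bar a$-Lipschitz in $p$, vanishes at $p^*$, and has mean zero under $\Pbar$. For $k\ge1$ define the i.i.d.\ random functions
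\[
Y_k(p)=I(\tau_k\le n)\sum_{t\in C_k}\psi(p,u_t).
\]
Without the indicator the mean would be zero, by the definition of $\Pbar$. Therefore \eqref{eq:basic} gives
\begin{equation}\label{eq:bias}
|\E Y_k(p)|\le2\bar a\|p-p^*\|\,\E[\tau I(\tau>n)]\le2\bar a\mu\rho_n\|p-p^*\| .
\end{equation}
Also by \eqref{eq:basic},
\begin{equation}\label{eq:half}
\E[\tau I(\tau\le n)]=\mu\,\PP(\hat\tau\le n)\ge\mu/2\qquad\text{if }\rho_n\le1/2 .
\end{equation}

\subsection{Proof of Proposition \ref{p:renewal}}
\begin{proof}
(a) Let $k_0$ be the first index for which $T_{k_0}$ is at least the smallest element of the set. The cycle lengths after $k_0$ are i.i.d.\ copies of $\tau$. The count is at most
\[
N=\min\{j\ge1:\tau_{k_0+1}+\dots+\tau_{k_0+j}\ge l\}.
\]
We have $N\le l$ and $\sum_{j\le N}(\tau_{k_0+j}\wedge l)\le2l$. Wald's identity gives $\E N\cdot\E(\tau\wedge l)\le2l$.

(b) The first bound follows from \eqref{eq:delay}. For the second, time $t$ lies in a cycle $C_k$ of length $l$ exactly when $\tau_k=l$ and $t-l\le T_{k-1}\le t-1$. By independence and (a),
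\[
\PP(L_t=l,\ t>T_0)\le\frac{2l\,\PP(\tau=l)}{\E(\tau\wedge l)} .
\]
Fix $j$ and let $x=\PP(\hat\tau\ge j)$. For $l\ge j$ we have $\E(\tau\wedge l)\ge\E[\tau I(\tau<j)]=\mu(1-x)$. If $x\le1/3$, summing over $l\ge j$ gives
\[
\PP(L_t\ge j,\ t>T_0)\le\frac{2x}{1-x}\le3x .
\]
If $x>1/3$, the bound $3x$ is trivial. Moreover $\PP(L_t\ge j,\ t\le T_0)\le\PP(T_0\ge j)\le x$. Hence $\PP(L_t\ge j)\le4\PP(\hat\tau\ge j)$, and we average over $j=1,\dots,w$.
\end{proof}

\subsection{Proof of Proposition \ref{p:growth}}
\begin{proof}
Write $\kappa_0=\lambda_1\lambda_{\min}$. First let $p\in\Omega_p$, where the argument is that of \cite{LY,Shen}. Put $v=p-p^*$. For $s\in[0,1]$,
\[
\varphi_t(s):=\E[h(p^*+sv,u_t)-h(p^*,u_t)]=\int_0^s\gamma_t(y)\,dy,
\]
where $\gamma_t(y)=d^\top v-\E[a_t^\top v\,I(r_t>a_t^\top(p^*+yv))]$. Since $p^*+yv\in\Omega_p$, the hypotheses give
\[
\kappa_0y\|v\|^2\le\gamma_t(y)-\gamma_t(0)\le\lambda_2\bar a^2y\|v\|^2 .
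\]
Integrating and eliminating $\gamma_t(0)$, we get for $0<s\le 1$
\[
\varphi_t(1)\ge\frac{\varphi_t(s)}s+\frac12(\kappa_0-s\lambda_2\bar a^2)\|v\|^2 .
\]
The averages of $\varphi_t(s)$ over $t\le N$ converge to $F(p^*+sv)\ge0$ as $N\to\infty$. Letting $s\downarrow0$ afterwards yields $F(p)\ge\frac{\kappa_0}2\|v\|^2$, which suffices because $\kappa\le\kappa_0$.

Now let $p\in\Omega\setminus\Omega_p$, and let $p'$ be the multiple of $p$ with $e^\top p'=\bar r/\ud$. Since $f(p)\ge\ud\,e^\top p$ and $f(p^*)\le\bar r$,
\[
\|p-p'\|\le e^\top p-\bar r/\ud\le F(p)/\ud .
\]
As $d^\top p'\le d^\top p$, we also have $F(p')\le F(p)+\bar a\|p-p'\|\le(1+\bar a/\ud)F(p)$. Using $\|p-p'\|\le B$, we conclude that
\[
\|p-p^*\|^2\le2\|p'-p^*\|^2+2\|p-p'\|^2\le\Big(\frac{4(1+\bar a/\ud)}{\kappa_0}+\frac{2B}{\ud}\Big)F(p)=\frac2\kappa F(p).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:dual}}

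We use the contraction principle \cite[Theorem 4.12]{LT} in the following form. Let $\Theta:\R_+\to\R_+$ be convex and nondecreasing, let $\varphi_k:\R\to\R$ be $1$-Lipschitz with $\varphi_k(0)=0$, let $A\subset\R^K$ be bounded, and let $\epsilon_k$ be independent uniform signs. Then
\begin{equation}\label{eq:contraction}
\E\,\Theta\Big(\frac12\sup_{s\in A}\Big|\sum_k\epsilon_k\varphi_k(s_k)\Big|\Big)\le\E\,\Theta\Big(\sup_{s\in A}\Big|\sum_k\epsilon_ks_k\Big|\Big).
\end{equation}

\begin{proof}
Let $\xi=\|p_n^*-p^*\|$. Since $\xi\le B$, we may assume $\rho_n\le1/2$.

\emph{Step 1: localization.} For $\delta>0$ and a continuous function $g$ on $\Omega$, let
\[
\|g\|_\delta=\delta^{-1}\sup\{|g(p)|:p\in\Omega,\ \|p-p^*\|\le\delta\}.
\]
Note that $\|\psi(\cdot,u_t)\|_\delta\le2\bar a$. Suppose $\xi\ge\delta$, and let $p$ be the point at distance $\delta$ from $p^*$ on the line segment to $p_n^*$. By convexity,
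\[
0\ge f_n(p)-f_n(p^*)=F(p)+\frac1n\sum_{t\le n}\psi(p,u_t).
\]
By Assumption \ref{a:growth},
\begin{equation}\label{eq:local}
\xi\ge\delta\quad\Longrightarrow\quad\Big\|\sum_{t\le n}\psi(\cdot,u_t)\Big\|_\delta\ge\frac{n\kappa\delta}2 .
\end{equation}

\emph{Step 2: a fixed number of cycles.} Let $\tau_k'=\tau_kI(\tau_k\le n)$ and $K=\lceil4n/\mu\rceil$. By \eqref{eq:half} we have $\mu\le2n$, so $K\le6n/\mu$. Also
\begin{equation}\label{eq:moments}
K\,\E\tau_1'\ge2n,\qquad K\,\E[(\tau_1')^2]=K\mu\,\E[\hat\tau I(\hat\tau\le n)]\le6n^2\rho_n .
\end{equation}
By Chebyshev's inequality, the event $\mathcal E=\{\sum_{k\le K}\tau_k'\ge n\}$ has $\PP(\mathcal E^c)\le6\rho_n$.

On $\mathcal E$, the set $\{1,\dots,n\}$ consists of $T_0\wedge n$ periods of delay, at most $K$ complete cycles, each of length at most $n$, and at most $L_n\wedge n$ further periods. With \eqref{eq:bias}, this gives $\|\sum_{t\le n}\psi(\cdot,u_t)\|_\delta\le M_\delta+Z$ on $\mathcal E$, where
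\[
M_\delta=\max_{j\le K}\Big\|\sum_{k\le j}(Y_k-\E Y_k)\Big\|_\delta,\qquad Z=2\bar a\,\big((T_0\wedge n)+(L_n\wedge n)+6n\rho_n\big).
\]
Proposition \ref{p:renewal} gives $\E[(T_0\wedge n)^2]\le n^2\rho_n$ and $\E[(L_n\wedge n)^2]\le4n^2\rho_n$. By Minkowski's inequality, $\E Z^2\le324\,\bar a^2n^2\rho_n$.

\emph{Step 3: one comparison variable for all $\delta$.} Given the input, draw $v_k^1$ uniformly from the orders of cycle $k$ and $v_k^2$ from $\Pbar$, all independently. Then $Y_k$ is the conditional expectation of $\tau_k'[\phi(\cdot,v_k^1)-\phi(\cdot,v_k^2)]$ given the input. Let $\Theta$ be as in \eqref{eq:contraction}, and let the signs $\epsilon_k$ be independent of everything else. Symmetrization and Jensen's inequality give
\begin{align*}
\E\,\Theta\Big(\Big\|\sum_{k\le K}(Y_k-\E Y_k)\Big\|_\delta\Big)
&\le\E\,\Theta\Big(2\Big\|\sum_{k\le K}\epsilon_kY_k\Big\|_\delta\Big)\\
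&\le\frac12\sum_{i=1}^2\E\,\Theta\Big(4\Big\|\sum_{k\le K}\epsilon_k\tau_k'\phi(\cdot,v_k^i)\Big\|_\delta\Big).
\end{align*}
Write $v_k^i=(r_k^i,a_k^i)$. Then $\tau_k'\phi(p,v_k^i)/\delta=(y_k-s_k)^+-y_k^+$, where
\[
y_k=\tau_k'\big(r_k^i-(a_k^i)^\top p^*\big)/\delta,\qquad s_k=\tau_k'(a_k^i)^\top(p-p^*)/\delta .
\]
Condition on everything except the signs, and apply \eqref{eq:contraction} with the function $\Theta(8\,\cdot)$. By the Cauchy--Schwarz inequality, the $i$th expectation is at most $\E\,\Theta(8W_i)$, where $W_i=\|\sum_{k\le K}\epsilon_k\tau_k'a_k^i\|$.

Let the law of $W$ be the equal mixture of the laws of $W_1$ and $W_2$. It does not depend on $\delta$, and \eqref{eq:moments} gives $\E W^2\le6\bar a^2n^2\rho_n$. For $x>0$ take $\Theta(y)=(y-x/2)^+$. The sequence $\Theta(\|\sum_{k\le j}(Y_k-\E Y_k)\|_\delta)$ is a nonnegative submartingale in $j$. By Doob's maximal inequality,
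\[
\PP(M_\delta\ge x)\le\frac2x\,\E(8W-x/2)^+\qquad\text{for all }\delta,x>0 .
\]

\emph{Step 4: integration.} Put $x=n\kappa\delta/4$. By \eqref{eq:local} and Step 2,
\[
\PP(\xi\ge\delta,\ \mathcal E)\le\PP(Z\ge x)+\PP(M_\delta\ge x).
\]
Multiply by $2\delta$, integrate over $\delta>0$, and use $\int_0^\infty(y-x/2)^+dx=y^2$. This gives
\[
\E[\xi^2I(\mathcal E)]\le\frac{16}{n^2\kappa^2}\big(\E Z^2+256\,\E W^2\big)\le29760\,\frac{\bar a^2}{\kappa^2}\,\rho_n .
\]
Finally, $\E[\xi^2I(\mathcal E^c)]\le6B^2\rho_n$.
\end{proof}

\subsection{Proof of Proposition \ref{p:decouple}}
\begin{proof}
The diameter of $\Omega$ is at most $\Lambda$, so $|\psi|\le2\bar a\Lambda$ on $\Omega$. If $\rho_n>1/2$, then $n\le2\Psi_n$ and the claim is trivial. Assume $\rho_n\le1/2$.

For $1\le s\le t\le n$ we have
\[
\|p_t-p_s\|\le2\Lambda\min\big(1,(t-s)/w_t\big).
\]
Indeed, if $t-s\le w_t/2$, then $w_j\ge w_t/2$ for $s\le j\le t$, and we add up the steps. Otherwise the right side is at least $\Lambda$.

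Let $s(t)$ be the first period of the block containing $t$, and let $X=\sum_{t\le n}\psi(p_{s(t)},u_t)$. We have $t-s(t)\le L_t$, and each value occurs at most twice among $w_1,\dots,w_n$. By Proposition \ref{p:renewal}(b),
\[
\E\Big|\sum_{t\le n}\psi(p_t,u_t)-X\Big|\le4\bar a\Lambda\sum_{t\le n}4\rho_{w_t}\le32\,\bar a\Lambda\Psi_n .
\]

Next let $X'=\sum_{k\ge1:\,T_{k-1}<n}Y_k(p_{T_{k-1}+1})$. The sums $X$ and $X'$ differ only on the delay and on the cycle containing $n$, if there is one. If that cycle has length at most $n$, then $X'$ has at most $L_n$ extra terms from it. If it is longer, then $X'$ omits at most $n$ terms. Hence
\[
\E|X-X'|\le2\bar a\Lambda\,\E\big[(T_0\wedge n)+(L_n\wedge n)\big]\le10\,\bar a\Lambda n\rho_n .
\]

The time $T_{k-1}$ and the price $p_{T_{k-1}+1}$ are determined by the blocks before $C_k$, so they are independent of the function $Y_k$. By \eqref{eq:bias}, Proposition \ref{p:renewal}(a) and \eqref{eq:half},
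\[
|\E X'|\le2\bar a\Lambda\mu\rho_n\cdot\frac{2n}{\E(\tau\wedge n)}\le8\,\bar a\Lambda n\rho_n .
\]
Add the three bounds and use $n\rho_n\le\Psi_n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Call the nonempty intersections of the segments with $\{1,\dots,n\}$ \emph{pieces}. Let piece $k$ be $\{s_k+1,\dots,s_k+l_k\}$, with sign $\epsilon_k$. Let $\mathcal S$ be the $\sigma$-field generated by the positions of all the cycles, and let $\mathcal G$ be generated by $\mathcal S$ and the signs. Define
\[
\zeta=\frac1{4n}\sum_kl_k\epsilon_k,\qquad\bar p=1+\zeta,\qquad y_t^*=\frac12+\frac14\epsilon_{(t)}-\zeta .
\]
Then $y_t^*\in[0,1]$ and $\sum_ty_t^*=n/2$. Given $\mathcal G$, the variables $r_t-\bar p$ are independent and uniform on $[y_t^*-1,y_t^*]$. The first three steps show that, for either start,
\begin{equation}\label{eq:Q}
\Delta_n^{\mathcal P}(\pi)\ge\frac{\E Q}{32}-1,\qquad Q=\sum_k\frac{l_k^2\,s_k}{n(n-s_k)} .
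\end{equation}

\emph{Step 1: the offline value.} Let $N(v)=\#\{t\le n:r_t>v\}$. The offline solution takes the highest prices, so $R_n^*=\int_0^\infty\min(N(v),n/2)\,dv$. Also $nf_n(\bar p)=n\bar p/2+\int_{\bar p}^\infty N(v)\,dv$. Thus
\[
nf_n(\bar p)-R_n^*=\int_0^{\bar p}\big(n/2-N(v)\big)^+dv+\int_{\bar p}^\infty\big(N(v)-n/2\big)^+dv .
\]
For $y>1$ we have $N(\bar p+y)=0$. For $0\le y\le1$,
\[
\E[N(\bar p+y)\mid\mathcal G]=\sum_t(y_t^*-y)^+\le\sum_ty_t^*(1-y)=\frac n2-\frac{ny}2 .
\]
By Hoeffding's inequality, the second integral has expectation at most
\[
\int_0^\infty\int_{ny/2}^\infty \exp(-2x^2/n)\,dx\,dy=\frac12 .
\]
The first integral is treated in the same way, with $n-N(\bar p-y)$ and $1-y_t^*$ in place of $N(\bar p+y)$ and $y_t^*$. Hence $\E R_n^*\ge n\E f_n(\bar p)-1$.

\emph{Step 2: the online value.} We may assume $\sum_tx_t=n/2$. Indeed, consider the first time $t$ at which the policy would leave more than $n-t$ units. Raise $x_t$ so that exactly $n-t$ units remain, and accept every later order. This is a feasible online policy which uses the whole stock. It lowers no $x_t$, and all prices are positive.

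Let $\mathcal G_t$ be generated by $\mathcal G$, the seed and $U_1,\dots,U_{t-1}$, and put $y_t=\E[x_t\mid\mathcal G_t]$. Among decisions with conditional mean $y_t$, the best accepts the top fraction $y_t$ of the values of $r_t$. So
\[
\E[(r_t-\bar p)x_t\mid\mathcal G_t]\le y_t^*y_t-\tfrac12y_t^2,\qquad\E[(r_t-\bar p)^+\mid\mathcal G_t]=\tfrac12(y_t^*)^2 .
\]
Since $\sum_tx_t=n/2$, we obtain
\[
\E[nf_n(\bar p)-R_n(\pi)]=\sum_t\E\big[(r_t-\bar p)^+-(r_t-\bar p)x_t\big]\ge\frac12\sum_t\E[(y_t-y_t^*)^2] .
\]

\emph{Step 3: orthogonality.} Let
\[
\gamma_{kt}=\E[\epsilon_k(y_t-y_t^*)\mid\mathcal S]=\E[\epsilon_k(x_t-y_t^*)\mid\mathcal S].
\]
Given $\mathcal S$, the signs are orthonormal. Bessel's inequality gives $\E[(y_t-y_t^*)^2\mid\mathcal S]\ge\sum_k\gamma_{kt}^2$.

For $t\le s_k$, both $x_t$ and $\epsilon_{(t)}$ are conditionally independent of $\epsilon_k$, so $\gamma_{kt}=\E[\epsilon_k\zeta\mid\mathcal S]=l_k/(4n)$. Moreover $\sum_t\gamma_{kt}=0$, because $\sum_tx_t=\sum_ty_t^*$. The last $n-s_k$ terms therefore sum to $-s_kl_k/(4n)$. By the Cauchy--Schwarz inequality,
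\[
\sum_t\gamma_{kt}^2\ge\frac{l_k^2}{16n^2}\Big(s_k+\frac{s_k^2}{n-s_k}\Big)=\frac{l_k^2\,s_k}{16\,n(n-s_k)} .
\]
Together with Steps 1 and 2, this proves \eqref{eq:Q}.

\emph{Step 4: the regret in (a).} Let $\iota_t\in\{1,\dots,\nu\}$ be the position of $t$ within its segment. We claim that
\begin{equation}\label{eq:age}
\E\min(1,\iota_t/j)\ge\rho_j/4\qquad\text{for }1\le j\le\nu .
\end{equation}
Condition on the length $l$ of the whole cycle covering $t$, which is distributed as $\hat\tau$, and put $l'=l\wedge\nu$. With probability at least $1/2$, time $t$ lies in a segment of length $l'$, and then $\iota_t$ is uniform on $\{1,\dots,l'\}$. Since $j\le\nu$,
\[
\min(1,\iota_t/j)\ge\frac{\iota_t}{l'}\min(1,l'/j)=\frac{\iota_t}{l'}\min(1,l/j).
\]
Taking expectations proves \eqref{eq:age}.

Now let $t=n+1-j$ with $1\le j\le\nu$. Then $t-\iota_t\ge n+1-2\nu\ge n/4$. So the piece $k$ containing $t$ has $s_k=t-\iota_t\ge n/4$, $n-s_k=j-1+\iota_t$ and $l_k\ge\iota_t$. Split the $k$th term of $Q$ equally among the $l_k$ periods of the piece, and keep only the last $\nu$ periods. This gives
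\[
Q\ge\frac14\sum_{j=1}^\nu\frac{\iota_{n+1-j}}{j-1+\iota_{n+1-j}}\ge\frac18\sum_{j=1}^\nu\min(1,\iota_{n+1-j}/j).
\]
Hence $\E Q\ge\Psi_\nu/32\ge\Psi_n/128$, because $\rho_j$ is nonincreasing and $\nu\ge n/4$. Now apply \eqref{eq:Q}.

\emph{Step 5: the dual error in (a).} On $[\frac34,\frac54]$ the function $\E[f_n(p)\mid\mathcal G]$ has derivative $p-\bar p$. Therefore $\E[f_n(1)-f_n(\bar p)]=\E\zeta^2/2$. The number $D=\frac12-N(1)/n$ is a subgradient of $f_n$ at $1$, so
\[
\tfrac12\E\zeta^2\le\E[f_n(1)-f_n(p_n^*)]\le\big(\E D^2\big)^{1/2}\big(\E|p_n^*-1|^2\big)^{1/2}.
\]
Given $\mathcal G$, the variable $D$ has mean $-\zeta$ and variance at most $1/(4n)$. Also $\E\zeta^2=\E\sum_kl_k^2/(16n^2)\ge1/(16n)$. Thus $\E D^2\le5\E\zeta^2$, and $\E|p_n^*-1|^2\ge\E\zeta^2/20$. Finally, \eqref{eq:age} with $j=\nu$ gives
\[
\E\sum_kl_k^2\ge\sum_{t=n-\nu+1}^n\E\iota_t\ge\frac{\nu^2\rho_\nu}4\ge\frac{n^2\rho_n}{64}.
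\]
So $\E\zeta^2\ge\rho_n/1024$, which completes (a).

\emph{Step 6: part (b).} Let $K=\lfloor n/T\rfloor\ge4$. Since $T\le\nu$, the first $K$ pieces have $l_k=T$ and $s_k=(k-1)T$. Using $n\le(K+1)T$,
\[
Q\ge T\sum_{k=1}^K\frac{k-1}{(K+1)(K+2-k)}=T\Big(H_{K+1}-2+\frac1{K+1}\Big)\ge\frac T4\log(K+1).
\]
For the last inequality, check $K=4$ directly, and note that passing from $K$ to $K+1$ increases the bracket by $\frac{K}{(K+1)(K+2)}\ge\frac14\log\frac{K+2}{K+1}$. Since $K+1\ge n/T$, part (b) follows from \eqref{eq:Q}.

\emph{Step 7: part (c).} Let $1\le j\le\nu$, and note that $\nu\le n/2$. If $T_{k-1}=n-j$, then a piece of length $\tau_k\wedge j$ begins at time $n-j+1$. It contributes at least $(\tau_k\wedge j)^2/(2j)$ to $Q$. Hence
\[
\E Q\ge\sum_{j=1}^\nu\PP\big(n-j\in\{T_0,T_1,\dots\}\big)\,\frac{\E[(\tau\wedge j)^2]}{2j} .
\]
Let $q$ be the greatest common divisor of the support of $\tau$. By the lattice renewal theorem \cite[Chapter I]{Asm}, the probability that $Nq$ is a regeneration time tends to $q/\mu$ as $N\to\infty$. So for large $n$ the probability above is at least $1/(2\mu)$ whenever $q$ divides $n-j$. For large $n$ and each $1\le i\le n/5$, there is such a $j\le\nu$ with $i\le j<i+q$. This $j$ is at most $qi$, and it serves at most $q$ values of $i$. Therefore
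\[
\E Q\ge\frac1{4\mu q^2}\sum_{1\le i\le n/5}\frac{\E[(\tau\wedge i)^2]}i ,
\]
and \eqref{eq:Q} gives (c).
\end{proof}

\subsection{Proof of Proposition \ref{p:path}}
\begin{proof}
Put $\bar n=\lceil n/2\rceil$, $p_0=0$, $w_{n+1}=0$ and $z=z_{\bar n}$. For $t\le\bar n$ we have $w_t=t$ and $z_t=\frac1t\sum_{s=0}^{t-1}p_s$. For $\bar n\le t\le n$, the numbers $\eta_t=w_t-w_{t+1}$ lie in $\{0,1\}$, and their sum is $\bar n$. Define
\[
\ell_t(p)=\begin{cases}g_t^\top p+\frac c2\|p-p_t\|^2,&1\le t<\bar n,\\[2pt] g_t^\top p-\frac c2\eta_t\|p-z\|^2,&\bar n\le t\le n,\end{cases}
\qquad\Phi_t(p)=\frac c2\|p\|^2+\sum_{s=1}^{t-1}\ell_s(p).
\]
For $t\le n$, the function $\Phi_t(p)$ equals $S_{t-1}^\top p+\frac{cw_t}2\|p-z_t\|^2$ plus a constant. So it is $cw_t$-strongly convex, and $p_t$ minimizes it over $\Omega$. The curvature added in the first half is removed in the second, and
\begin{equation}\label{eq:final}
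\Phi_{n+1}(p)=S_n^\top p+\frac c2\sum_{s=0}^{\bar n-1}\|p_s-z\|^2 .
\end{equation}
Let $p_{n+1}$ minimize $\Phi_{n+1}$ over $\Omega$.

(a) We have $\|g_t\|\le G$ and $2cB\le\ud\le G$, so each $\ell_t$ is $2G$-Lipschitz on $\Omega$. For $t\le n$, the optimality of $p_t$ and of $p_{t+1}$ gives
\[
\frac{cw_t}2\|p_{t+1}-p_t\|^2\le\Phi_t(p_{t+1})-\Phi_t(p_t)\le\ell_t(p_t)-\ell_t(p_{t+1})\le2G\|p_{t+1}-p_t\| .
\]
This proves (a). It also shows that $\ell_t(p_t)-\ell_t(p_{t+1})\le8G^2/(cw_t)$.

(b) We use the be-the-leader argument of \cite{KV}, which does not need the $\ell_t$ to be convex. Summing the inequalities $\Phi_{t+1}(p_{t+1})\ge\Phi_t(p_t)+\ell_t(p_{t+1})$ gives $\sum_t\ell_t(p_{t+1})\le\Phi_{n+1}(q)$ for every $q\in\Omega$. Since $\sum_t1/w_t\le2H_n$, it follows that $\sum_t\ell_t(p_t)\le\Phi_{n+1}(q)+16G^2H_n/c$. By \eqref{eq:final},
\[
\sum_{t=1}^ng_t^\top(p_t-q)\le\frac c2\Big[\sum_{s=0}^{\bar n-1}\|p_s-z\|^2+\sum_{t=\bar n}^n\eta_t\|p_t-z\|^2\Big]+\frac{16G^2H_n}c .
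\]
The second sum in the bracket is at most $2\bar n\|z-p^*\|^2+2\sum_{t=\bar n}^n\|p_t-p^*\|^2$. Since $z$ is the mean of $p_0,\dots,p_{\bar n-1}$,
\[
\sum_{s=0}^{\bar n-1}\|p_s-z\|^2+\bar n\|z-p^*\|^2=\sum_{s=0}^{\bar n-1}\|p_s-p^*\|^2 .
\]
So the bracket is at most $2V+2\|p^*\|^2$. Finally $c\|p^*\|^2\le cB^2\le G^2/c$, which proves (b).

(c) Let $J=n-\sigma$ and assume $J\ge1$. For some resource $i$ we have $\sum_{s\le\sigma}a_{is}\tilde x_s>nd_i$, that is, $S_{\sigma,i}<-Jd_i$. Put $\theta=\ud/(2(\ud+\bar a))$. Each period adds at most $d_i+\bar a$ to this coordinate, so
\[
S_{\sigma+j,i}\le-Jd_i/2\qquad\text{for all integers }0\le j\le\theta J .
\]
For such $j$, the time $t=\sigma+j+1$ satisfies $t\le n$ and $w_t\le J$. Since $z_t\ge0$, the $i$th coordinate of $z_t-S_{t-1}/(cw_t)$ is at least $d_i/(2c)\ge B$. Hence $\|p_t\|=B$ and $\|p_t-p^*\|\ge B/2$. There are at least $\theta J$ such times, so $V\ge\theta JB^2/4$. This is (c).
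\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
Let
\[
D_n=\sum_{t=1}^n[h(p_t,u_t)-h(p^*,u_t)]=\sum_{t=1}^nF(p_t)+\sum_{t=1}^n\psi(p_t,u_t).
\]
By Proposition \ref{p:path}(a), Proposition \ref{p:decouple} applies with $\Lambda=4G/c\ge2B$. With Assumption \ref{a:growth} and $\bar a\le G$, it gives
\begin{equation}\label{eq:D}
\E D_n\ge\frac\kappa2\E V-\frac{200G^2}c\Psi_n .
\end{equation}
Put $A=217G^2\Psi_n/c$, and recall that $H_n\le\Psi_n$.

The vector $g_t$ is a subgradient of $h(\cdot,u_t)$ at $p_t$, so $D_n\le\sum_tg_t^\top(p_t-p^*)$. Proposition \ref{p:path}(b) with $q=p^*$ and \eqref{eq:D} give $(\kappa/2-c)\E V\le A$. Since $c\le\kappa/4$,
\begin{equation}\label{eq:V}
\E V\le4A/\kappa .
\end{equation}

By duality, $R_n^*\le\sum_th(p^*,u_t)$. By the definition of $\tilde x_t$, we have $r_t\tilde x_t=h(p_t,u_t)-g_t^\top p_t$. Also $x_t=\tilde x_t$ for $t<\sigma$. Therefore
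\[
R_n^*-R_n(\pi_A)\le-D_n+\sum_{t=1}^ng_t^\top p_t+\bar r\,(n-\sigma+1).
\]
By \eqref{eq:D} and Proposition \ref{p:path}(b) with $q=0$, the first two terms together have expectation at most $A$. By Proposition \ref{p:path}(c), \eqref{eq:V} and $B=2\bar r/\ud$,
\[
\bar r\,\E(n-\sigma)\le\frac{32\bar r(1+\bar a/\ud)}{\kappa B^2}A=\frac{8\ud(\ud+\bar a)}{\kappa\bar r}A .
\]
The remaining term is $\bar r=B\ud/2\le G^2/c$. Adding the three bounds and using $\Psi_n\ge1$ completes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{c:rates} and of the Table}
\begin{proof}
Since $\Psi_n\ge H_n\to\infty$, the first claim follows from Theorems \ref{thm:upper} and \ref{thm:lower}(a). The sequence $t\rho_t=\E(\hat\tau\wedge t)$ increases to $\E\tau^2/\mu\in[1,\infty]$, so $\Psi_n/\log n$ tends to the same limit. This proves the criterion for logarithmic regret.

If $\PP(\tau>j)\asymp j^{-\alpha}$ with $\alpha>1$, then $\PP(\hat\tau\ge j)\asymp j^{1-\alpha}$. Hence $\rho_t\asymp t^{1-\alpha}$ for $\alpha<2$, and $\rho_t\asymp\log(t+1)/t$ for $\alpha=2$. Summing over $t$ gives the stated orders.

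For non-delayed inputs we use Theorem \ref{thm:lower}(c). If $\E\tau^2=\infty$, then $\E[(\tau\wedge i)^2]\to\infty$, so the lower bound grows faster than $\log n$. Under the power tails, $\E[(\tau\wedge i)^2]$ has order $i^{2-\alpha}$ for $\alpha<2$ and $\log(i+1)$ for $\alpha=2$. The lower bound then has the order of $\Psi_n$.

For the first row of the table, $\tau\le T$ implies $\rho_t\le\min(1,T/t)$, with equality when $\tau\equiv T$. Thus $\Psi_n\le T(1+\log(n/T))$ for $n\ge T$. Theorem \ref{thm:lower}(b) matches this within the non-delayed model, up to its additive constant.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mixing}}
\begin{proof}
The proof of Theorem \ref{thm:upper} uses regeneration only through Proposition \ref{p:decouple}, and we have $H_n\le\sum_{t\le n}\bar\beta_t$. So it suffices to prove that proposition with $\sum_{t\le n}\bar\beta_t$ in place of $\Psi_n$.

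Fix $t$ and let $J=\lceil w_t/2\rceil$. Write
\[
\psi(p_t,u_t)=\psi(p_{t-J+1},u_t)+\sum_{j=1}^{J-1}\big[\psi(p_{t-j+1},u_t)-\psi(p_{t-j},u_t)\big].
\]
The $j$th bracket is the value at $u_t$ of a function determined by $u_1,\dots,u_{t-j}$. This function has mean zero under $\Pbar$. It is bounded by $4\bar a\Lambda/w_t$, because $w_{t-j}\ge w_t/2$. So the expectation of the bracket is at most $8\bar a\Lambda\beta(j)/w_t$ in absolute value.

In the same way, the first term contributes at most $4\bar a\Lambda\beta(J)$, and $\beta(J)\le\bar\beta_J\le2\bar\beta_{w_t}$. Hence $|\E\psi(p_t,u_t)|\le16\,\bar a\Lambda\bar\beta_{w_t}$. The sum over $t$ is at most $32\,\bar a\Lambda\sum_{t\le n}\bar\beta_t$, as required.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AD} A. Agarwal and J. C. Duchi. The generalization ability of online algorithms for dependent data. \emph{IEEE Transactions on Information Theory} 59, 2013.

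\bibitem{Asm} S. Asmussen. \emph{Applied Probability and Queues}, second edition. Springer, 2003.

\bibitem{BLM} S. Balseiro, H. Lu and V. Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. \emph{Operations Research} 71, 2023.

\bibitem{BP} P. Bertail and F. Portier. Rademacher complexity for Markov chains: Applications to kernel smoothing and Metropolis--Hastings. arXiv:1806.02107.

\bibitem{Bray} R. L. Bray. Logarithmic regret in multisecretary and online linear programs with continuous valuations. \emph{Operations Research}, 2025. arXiv:1912.08917.

\bibitem{CW} Y. Chen and W. Wang. Beyond non-degeneracy: Revisiting certainty equivalent heuristic for online linear programming. arXiv:2501.01716.

\bibitem{DAJJ} J. C. Duchi, A. Agarwal, M. Johansson and M. I. Jordan. Ergodic mirror descent. \emph{SIAM Journal on Optimization} 22, 2012.

\bibitem{JMZ} J. Jiang, W. Ma and J. Zhang. Degeneracy is OK: Logarithmic regret for network revenue management with indiscrete distributions. \emph{Operations Research}, 2025.

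\bibitem{KV} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences} 71, 2005.

\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{LZ} M. Li and J. Zhang. A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895.

\bibitem{LY} X. Li and Y. Ye. Online linear programming: Dual convergence, new algorithms, and regret bounds. \emph{Operations Research} 70, 2022.

\bibitem{Lorden} G. Lorden. On excess over the boundary. \emph{Annals of Mathematical Statistics} 41, 1970.

\bibitem{Lueker} G. S. Lueker. Average-case analysis of off-line and on-line knapsack problems. \emph{Journal of Algorithms} 29, 1998.

\bibitem{Lyu} J. Lyu. Resource-adaptive stochastic gradient descent for online linear programming without re-solving. arXiv:2609.28263.

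\bibitem{McM} H. B. McMahan. A survey of algorithms and analysis for adaptive online learning. \emph{Journal of Machine Learning Research} 18, 2017.

\bibitem{Pan} D. Panchenko. Symmetrization approach to concentration inequalities for empirical processes. \emph{Annals of Probability} 31, 2003.

\bibitem{Shen} O. Shen. Online regenerative learning. arXiv:2209.08657.

\bibitem{SSS} K. Sridharan, S. Shalev-Shwartz and N. Srebro. Fast rates for regularized objectives. \emph{Advances in Neural Information Processing Systems} 21, 2008.

\bibitem{VB} A. Vera and S. Banerjee. The Bayesian prophet: A low-regret framework for online decision making. \emph{Management Science} 67, 2021.

\bibitem{Xu} H. Xu, O. Shen, P. Glynn, Y. Ye and P. Jaillet. A single-sample polylogarithmic regret bound for nonstationary online linear programming. arXiv:2603.14673.

\end{thebibliography}

\end{document}
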